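\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\flip}{\mathrm{flip}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\alg}{\textsc{Shift Boost}}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Multiaccuracy without Secrets:\\ Black-Box Post-Processing with a Public Audit Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that audit and post-process a black-box predictor assume that it was chosen independently of the audit data. This assumption fails once the data are published: the model may have been trained on them, or built to look perfect on them. We show that such data can still be used to repair the model. For any class of groups of VC dimension $d$, a public set of $\tilde O(d/(\alpha^2\beta)+d/\beta^2)$ labeled examples, together with unlabeled data, suffices to post-process \emph{every} black box so that each group has bias at most $\alpha$ and no group's loss grows by more than $\beta$. The guarantee holds for squared error and, with a randomized predictor, for classification error.

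Our algorithm, \alg, is oracle-efficient and never evaluates the black box on a labeled example. We prove a lower bound that matches it up to logarithmic factors. For $\alpha=\beta=\eps$, the optimal number of labels scales as $\eps^{-3}$, whereas $\eps^{-2}$ secret labels suffice. We also show that the result cannot be extended to multicalibration. With any number of public labels, no continuous calibration test that depends on the predicted value can be enforced without harm.
\end{abstract}

\section{Introduction}

The Gender Shades study \cite{BG18} tested commercial classifiers on a small, carefully balanced set of labeled faces, and found large gaps in accuracy between demographic groups. Data sets of this kind are expensive to build, and they are shared so that others can use them. Once shared, they may become training data. A model can absorb a benchmark by accident, as is now a routine concern for models trained on the web \cite{OMC24}. A provider who expects an audit can fit the benchmark on purpose. Either way, the model's answers on the benchmark need not resemble its answers elsewhere.

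The usual remedy is secrecy. One can collect new labels for each model, hide the audit set from the provider \cite{GAFG26}, or limit what each use of it reveals \cite{DFH15}. Indeed, Garcia Bourr\'ee \emph{et al.}~\cite{GGB25} show that a provider who knows the auditor's reference data can always appear fair, and conclude that regulators must not rely on public data. But many clients of a prediction service have only public labels, and a client who holds private labels may be unable to verify that they never leaked.

We study this problem in the framework of Kim, Ghorbani and Zou \cite{KGZ19}. A client has black-box access to a predictor $f_0$ and a small labeled audit set. She wants a new predictor $f$ with two properties. It should be \emph{multiaccurate}, that is, nearly unbiased on every group in a rich class $\C$. It should also \emph{do no harm} to any group that $f_0$ served well. Their framework expressly allows $f_0$ to be malicious, but the analysis needs an audit set drawn independently of $f_0$. If $f_0$ reproduces the audit labels, every residual is zero, and their algorithm returns $f_0$ unchanged however badly it treats everyone else.

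We ask whether the two goals can be met when the provider has seen everything the client knows about the labels. There is reason for doubt. The client can no longer estimate the error of $f_0$ on any group, so she is asked to stay below a quantity that she cannot measure.

\paragraph{Our contributions.}
We show that the goals can be met, and we determine how many labels this takes. We measure bias and harm on a group after weighting by the group's mass, and write $\alpha$ and $\beta$ for the two tolerances.

Section~\ref{sec:alg} gives an algorithm, \alg, that uses
\[
n=\tilde O\left(\frac1\beta\left(\frac d{\alpha^2}+\frac d\beta\right)\right)
\]
public labels, where $d$ is the VC dimension of $\C$. With high probability, a single audit set is good for all black boxes, so it can be published and reused indefinitely. On the client's own batch of inputs, the guarantee holds even if the provider also knows that batch and its true labels. For squared error, we prove more than the absence of harm: on each group, $f$ competes with the best additive correction of $f_0$, from a given class, chosen for that group alone. For classification error, the do-no-harm bound has leading factor $1$, where \cite{KGZ19} has $3$.

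Section~\ref{sec:lower} shows that both terms of this bound are necessary, up to logarithms. A secret audit set of size about $\log|\C|\cdot(\alpha^{-2}+\beta^{-1})$ suffices, so publication costs an additional factor of $1/\beta$. We then consider stronger fairness notions. Multicalibration strengthens multiaccuracy by letting each test weight individuals according to their predicted value. We prove that for \emph{every} nonconstant continuous weighting, no finite public audit set suffices to enforce the test without harm. In this sense, multiaccuracy is the part of multicalibration that survives publication.

\section{Setting and public audit sets}\label{sec:def}

\paragraph{High-level setting.}
Let $\D$ be an unknown distribution on $\X\times\{0,1\}$. Let $\C\subseteq\{0,1\}^\X$ be a class of groups of VC dimension at most $d$, where $d\ge1$. An \emph{audit set} $A\sim\D^n$ is published. The provider, who knows $\D$ and $A$, then chooses any $f_0:\X\to[0,1]$. The client sees $A$, can query $f_0$, and sees the inputs of a \emph{batch} $B\sim\D^N$. The batch can be the individuals whom she wants to classify. She never sees its labels.

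\paragraph{Additional notation.}
We write $\E_A$, $\E_B$ and $\E_\D$ for averages over the audit set, the batch and the population. We often abbreviate $f(x)$ and $g(x)$ to $f$ and $g$. Let $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, and let $\clip$ be the projection onto $[0,1]$. The decision made from a score $f$ is $\bar f=\one[f>1/2]$. For a randomized predictor, averages include its coins. The notation $\tilde O$ hides factors polylogarithmic in $1/\alpha$, $1/\beta$ and $1/\delta$. We make the usual measurability assumptions.

\subsection{Multiaccuracy and harm}

Our two main losses are squared error $(f-y)^2$ and classification error $\one[\bar f\ne y]$.

\begin{definition}[Multiaccuracy \cite{HKRR18,KGZ19} and harm]
A predictor $f$ is \emph{$(\C,\alpha)$-multiaccurate} if $|\E_\D[g\cdot(f-y)]|\le\alpha$ for all $g\in\C$. It is \emph{$(\C,\beta)$-harmless} for a loss $\ell$ if
\[
\E_\D\big[g\cdot\big(\ell(f,y)-\ell(f_0,y)\big)\big]\le\beta\qquad\text{for all }g\in\C.
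\]
\end{definition}

On a group of mass $\gamma$, the conditional bias is then at most $\alpha/\gamma$, and the conditional loss grows by at most $\beta/\gamma$. Either goal is easy alone: discard $f_0$ and learn from $A$, or keep $f_0$. We require both.

\begin{definition}[Post-processing from public data]
A \emph{provider} is a randomized map from audit sets to predictors $f_0$. An algorithm is an \emph{$(\alpha,\beta,\delta)$-public post-processor} for $\C$ and $\ell$ if, for every $\D$ and every provider, its output is $(\C,\alpha)$-multiaccurate and $(\C,\beta)$-harmless with probability at least $1-\delta$.
\end{definition}

\paragraph{Remark on projection.}
Bias can be measured from public data, because $\E_\D[gf]$ can be estimated on $B$ and $\E_\D[gy]$ on $A$. So the client could project $f_0$ onto the convex set of predictors that have the right group averages. This protects the \emph{total} squared error, but not that of each group. Suppose that the groups are the rows and columns of a large table. Let $f_0$ be perfect on the first row. In all other rows, let it be slightly too high on the left half and equally too low on the right half. The projection shifts whole columns, and so it damages the first row.

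\subsection{Auditing for harm}

In general, harm depends on the joint law of $f_0(x)$ and $y$, which the client cannot estimate. We will bound it by a term that does not involve $f_0$ plus a term that does not involve $y$. For $a\in[-1,1]$ and $s\in[0,1]$, let
\[
z(a,s)=a_+(1-s)+a_-s\ \in[0,|a|],\qquad\qquad \psi_b(s)=s+bs^2.
\]
Note that $z(a,y)-z(a,f)=a(f-y)$. Define the \emph{certificate}
\begin{equation}\label{eq:gamma}
\Gamma(a,f,y)=a(f-y)-\frac{z(a,y)^2+z(a,f)^2}4=\psi_{-1/4}\big(z(a,y)\big)-\psi_{1/4}\big(z(a,f)\big).
\end{equation}
Our predictors have the form $f=\clip(v+u)$, where $v$ is the rounded output of the black box and $u$ is a \emph{shift}.

\begin{proposition}\label{prop:cert}
Let $v\in[0,1]$, $u,h\in[-1,1]$, $y\in\{0,1\}$ and $f=\clip(v+u)$. Then
\[
(f-y)^2-(v+h-y)^2\le4\,\Gamma\left(\frac{u-h}2,f,y\right).
\]
\end{proposition}

The case $h=0$ bounds the harm. If $u$ is a simple function of $x$, then the first term on the right of \eqref{eq:gamma} can be estimated on $A$, and the second on $B$. The negative quadratic terms pay for the variance of both estimates.

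\section{Post-processing with a public audit set}\label{sec:alg}

We now describe \alg. It takes a finite set $\Phi$ of \emph{probes} $\varphi:\X\times[-1,1]\to[-1,1]$, which encode the losses to be protected. For example, the probe $\varphi(x,u)=u/2$ protects squared error. The algorithm seeks a shift for which every group has small bias and a small certificate for every probe.

\begin{figure}[ht]
\textbf{Algorithm 1:} \alg

\fbox{\parbox{0.97\columnwidth}{
\textbf{Given:}
\begin{itemize}
\item the audit set $A$, and the inputs of the batch $B$
\item black-box values $v(x)$ in a finite set $V\subset[0,1]$
\item probes $\Phi$ and tolerances $\alpha,\tau\in(0,1/2]$
\end{itemize}
\textbf{Let:}
\begin{itemize}
\item $T\gets\lceil64\log(2|V|)(\alpha^{-2}+\tau^{-1})\rceil$
\item $w_0^x\gets$ the uniform distribution on $V\times\{0,1\}$, for every $x$
\end{itemize}
\textbf{Repeat:} for $t=0,1,\dots,T$
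\begin{itemize}
\item $u_t(x)\gets$ the least $u\in[-1,1]$ with $\sum_{v',y'}w_t^x(v',y')\,(\clip(v'+u)-y')=0$
\item $f_t(x)\gets\clip(v(x)+u_t(x))$
\item if $s\cdot(\E_B[gf_t]-\E_A[gy])>\alpha/2$ for some $g\in\C$, $s\in\{\pm1\}$: \hfill\texttt{// bias audit}\\
\phantom{if }$a_t\gets sg$ and $\eta_t\gets\alpha/8$
\item else if $a(x)=g(x)\varphi(x,u_t(x))$, for some $g\in\C$, $\varphi\in\Phi$, satisfies \hfill\texttt{// harm audit}
\[
\E_A\big[\psi_{-1/8}(z(a,y))\big]-\E_B\big[\psi_{1/8}(z(a,f_t))\big]>\tau/2:
\]
\phantom{if }$a_t\gets a$ and $\eta_t\gets1/16$
\item else: \textbf{return} $u_t$ and $f_t$
\item $w_{t+1}^x(v',y')\gets w_t^x(v',y')\cdot\Big(1+\eta_ta_t(x)\big(\clip(v'+u_t(x))-y'\big)\Big)$
\end{itemize}
}}
\end{figure}

For each input $x$, the algorithm holds a belief $w^x$ about the pair (black-box value, label). It chooses the shift that would be unbiased under this belief. Such a shift exists, because the defining sum is continuous in $u$, is at most $0$ at $u=-1$, and is at least $0$ at $u=1$. The same equation ensures that the update keeps $w^x$ a probability distribution.

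The client could look up $v(x)$, but she deliberately does not use it to choose $u(x)$. As a result, the shift is determined by the list of failed audits. The provider can influence that list, but the list is short, and we can control all possible lists at once. Each failed audit increases the likelihood that the beliefs assign to the true pairs in the batch. This bounds the number of rounds, although the algorithm never observes any such pair.

The beliefs are stored implicitly, and evaluating $f(x)$ takes one call to the black box and at most $T$ group memberships. Since $\psi_b(z(0,\cdot))=0$, each audit maximizes a weighted sum of the values of $g$ on $A$ and $B$. So a round takes at most $|\Phi|+2$ calls to a weighted empirical risk minimization oracle for $\C$.

\subsection{Formal guarantees of \alg}

We say that a guarantee holds \emph{from public data} if, with probability at least $1-\delta$ over $A$, both of the following are true.
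\begin{itemize}
\item \emph{Population.} For every black box, with probability at least $1-\delta$ over $B$, the guarantee holds under $\D$.
\item \emph{Batch.} With probability at least $1-\delta$ over $B$, the guarantee holds with $\E_B$ in place of $\E_\D$, simultaneously for all possible black-box outputs on $B$.
\end{itemize}
The first clause yields a public post-processor with failure probability $2\delta$. The second refers to the true labels of the batch, and requires that nothing at all be hidden from the provider.

\begin{theorem}\label{thm:alg}
There is an absolute constant $K$ such that the following holds. Let $\Lambda=d\log(2T)+\log((|\Phi|+2)/\delta)$, and suppose that
\[
n\ge KT\Lambda/\tau\qquad\text{and}\qquad N\ge KT\Lambda(\alpha^{-2}+\tau^{-1}).
\]
Then, from public data, Algorithm~1 returns $u$ and $f$ such that for all $g\in\C$ and $\varphi\in\Phi$,
\[
|\E_\D[g\cdot(f-y)]|\le\alpha\qquad\text{and}\qquad\E_\D\big[g\cdot\Gamma(\varphi(x,u(x)),f,y)\big]\le\tau.
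\]
\end{theorem}

\paragraph{Do no harm.}
Choosing the probes gives our main results. Throughout, $\alpha,\beta\in(0,1/2]$.

\begin{theorem}[Squared error]\label{thm:sq}
Let $\HH\subseteq[-1,1]^\X$ be a finite class that contains $0$, and let $R=\alpha^{-2}+\beta^{-1}$. With
\[
n=\tilde O\big((d+\log|\HH|)\,R/\beta\big)\qquad\text{and}\qquad N=\tilde O\big((d+\log|\HH|)\,R^2\big),
\]
\alg\ runs for $\tilde O(R)$ rounds and gives, from public data, a deterministic $(\C,\alpha)$-multiaccurate predictor $f$ with
\[
\E_\D[g\cdot(f-y)^2]\le\min_{h\in\HH}\E_\D[g\cdot(f_0+h-y)^2]+\beta\qquad\text{for all }g\in\C.
\]
In particular, $f$ is $(\C,\beta)$-harmless for squared error.
\end{theorem}

For example, let $\HH$ be a grid of constants with spacing at most $\beta$. If $f_0$ has conditional bias $b$ on a group of mass $\gamma$, then the conditional squared error of that group \emph{drops} by at least $b^2-2\beta/\gamma$. One can also take $\HH$ to be a net of bounded linear functions of a representation of the input. Then $f$ competes with a separate linear correction for each group.

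For classification we also consider unequal costs. For $\theta\in(0,1)$, let
\[
\ell_\theta(f,y)=2\theta(1-y)\one[f>\theta]+2(1-\theta)y\one[f\le\theta].
\]
The loss $\ell_{1/2}$ is classification error.

\begin{theorem}[Classification error]\label{thm:cls}
Each of the following can be obtained from public data with \alg, using $N=\tilde O(d)\cdot\mathrm{poly}(1/\alpha,1/\beta)$.
\begin{enumerate}
\item[(a)] With $n=\tilde O(d/(\alpha^2\beta)+d/\beta^2)$: a randomized predictor that is $(\C,\alpha)$-multiaccurate and $(\C,\beta)$-harmless for classification error.
\item[(b)] With $n=\tilde O(d/(\alpha^3\beta)+d/(\alpha\beta)^2)$: a deterministic predictor that is $(\C,\alpha)$-multiaccurate and, relative to the classifier $\bar f_0$, is $(\C,\beta)$-harmless for every $\ell_\theta$ at once.
\end{enumerate}
\end{theorem}

For comparison, suppose that the initial cross-entropy is bounded. Then \cite{KGZ19} uses $\tilde O(d/\alpha^4)$ secret labels, and bounds the new error on a group of mass $\gamma$ by three times the old error plus $4\alpha/\gamma$. With $\beta=\alpha$, part (b) uses $\tilde O(d/\alpha^4)$ public labels, and bounds it by the old error plus $\alpha/\gamma$.

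\section{The price of publishing the audit set}\label{sec:lower}

\subsection{The sample complexity is optimal}

We first record what secrecy allows. The next bound follows from standard online-to-batch methods, and we include it only as a baseline.

\begin{proposition}\label{prop:secret}
Suppose that $\C$ is finite and that $f_0$ is independent of $A$. For either squared error or classification error, $O((\alpha^{-2}+\beta^{-1})\log(2|\C|/\delta))$ labels suffice to find, with probability $1-\delta$, a randomized predictor that is $(\C,\alpha)$-multiaccurate and $(\C,\beta)$-harmless.
\end{proposition}

Theorems~\ref{thm:sq} and~\ref{thm:cls}(a) multiply both terms by $1/\beta$. This is unavoidable.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,K>0$ with the following property. For every integer $d\ge1$ and all $\alpha,\beta\in(0,c]$, there is a finite class $\C$ with $\log|\C|\le Kd\log(1/(\alpha\beta))$ for which every $(\alpha,\beta,c)$-public post-processor needs
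\[
n\ge c\left(\frac d{\alpha^2\beta}+\frac d{\beta^2}\right).
\]
This holds for squared error and for classification error. It holds even if the post-processor knows the distribution of $x$, knows all of $f_0$, and may output a randomized predictor.
\end{theorem}

The VC dimension of $\C$ is at most $\log_2|\C|$, so the upper and lower bounds match up to logarithms. The idea of the proof is to split the population into about $1/\beta$ groups. For the first term, the provider draws its predictions on each group from the posterior distribution given $A$. On any one group, then, $f_0$ might be exactly right, and the client must leave it nearly unchanged. But the provider correlates these draws across groups, so that together they carry a large bias.

\subsection{Calibration cannot be enforced}

Multicalibration \cite{HKRR18} controls the quantities $\E_\D[g\cdot\chi(f)\cdot(f-y)]$ for weight functions $\chi$ of the prediction. A constant $\chi$ gives multiaccuracy. Every other continuous choice is out of reach, even when the only group is the whole population.

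\begin{theorem}\label{thm:cal}
Let $\chi:[0,1]\to\mathbb R$ be continuous and nonconstant. There is an $\eps>0$ such that for every $n$, on a large enough finite domain, no algorithm with $n$ public labels guarantees, with probability $2/3$ for every $\D$ and every provider, that
\[
\E_\D[(f-y)^2]\le\E_\D[(f_0-y)^2]+\eps\qquad\text{and}\qquad|\E_\D[\chi(f)(f-y)]|\le\eps.
\]
The same is true if the second condition instead asks that $f$ have squared error within $\eps$ of the best constant predictor.
\end{theorem}

The last sentence explains the form of Theorem~\ref{thm:sq}. From public data, a client can compete with corrections of $f_0$. She cannot compete with both $f_0$ and a replacement for it.

\section{Discussion}

\subsection{Related works}

Multiaccuracy is due to H\'ebert-Johnson \emph{et al.}~\cite{HKRR18}, and has roots in the regularity lemma of \cite{TTV09}. The black-box framework and the do-no-harm requirement come from \cite{KGZ19}, which is the closest earlier work. When the audit set is independent of $f_0$, do-no-harm with factor $1$ is known from multi-group learning \cite{RY21,TH22,GKR22}. The rate $\tilde O(d/\eps^2)$ for that problem is now attained oracle-efficiently \cite{Oko26}. These methods compare the losses of models on labeled examples. Theorem~\ref{thm:cal} shows that their guarantee is unattainable from public data once the comparators include $f_0$ and the constants.

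It is well known that multiaccuracy tests do not need to see predictions and labels together; this is the no-access form of outcome indistinguishability \cite{DKR21}. It is also classical that projecting onto a convex set that contains the truth lowers the total loss \cite{Csi75}. This principle has been used to reconcile forecasts \cite{vEC15} and to adjust classifiers to known class proportions \cite{HAK19}. What is new here, to our knowledge, is protecting every one of many overlapping groups against a provider who knows the sample, together with the tight sample complexity of doing so.

Work on audit manipulation \cite{GGB25,GAFG26} asks whether a regulator can \emph{detect} unfairness. Our results are consistent with the impossibility in \cite{GGB25}, because our client sees and edits the predictions that are actually used. Multigroup robustness \cite{HPS24} connects multiaccuracy to a different adversary, who corrupts the training data. Adaptive data analysis \cite{DFH15} keeps the holdout hidden, and in general supports only polynomially many adaptive queries \cite{HU14,SU15}. We avoid that limit because we never estimate the loss of a model.

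Our proofs borrow several tools. Keeping multiplicative weights over a short hidden string for each input comes from leakage simulation \cite{VZ13}. Choosing the shift so that no bet can increase the total weight is the idea of defensive forecasting \cite{VTS05}. The linear update is that of Prod \cite{CMS07}, and the concentration argument is offset symmetrization \cite{LRS15}.

\subsection{Conclusion}

An audit set that a model has memorized cannot tell us how accurate the model is. It can still remove the model's bias on every identifiable group without harming any of them, given a factor of $1/\beta$ more labels. We leave two questions open. For the all-costs guarantee of Theorem~\ref{thm:cls}(b) with $\alpha=\beta=\eps$, our bounds leave a gap between $\eps^{-3}$ and $\eps^{-4}$. We have also treated only binary outcomes, and we do not know the optimal dependence on the number of classes.

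\appendix

\paragraph{Appendix notation.}
When $a$ is clear, we write $z_y=z(a,y)$, $z_f=z(a,f)$ and $\xi=a(f-y)=z_y-z_f$. Since $z_y,z_f\in[0,|a|]$, we have
\begin{equation}\label{eq:basic}
\xi^2\le z_y^2+z_f^2\le2a^2.
\end{equation}
The \emph{reflection} replaces $v,f,y$ by $1-v,1-f,1-y$ and negates $u,h,a$. It preserves $z_y$, $z_f$ and $\Gamma$.

\section{Certificates and loss}\label{app:cert}

We prove Proposition~\ref{prop:cert}, and then derive Theorems~\ref{thm:sq} and~\ref{thm:cls} from Theorem~\ref{thm:alg}.

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $a=(u-h)/2$, and let $e=v+u-f$ be the amount clipped. Then $f-(v+h)=2a-e$, and so
\[
(f-y)^2-(v+h-y)^2=4a(f-y)-\sigma,\qquad\text{where }\sigma=(2a-e)^2+2e(f-y).
\]
It suffices to show that $\sigma\ge z_y^2+z_f^2$. If $e>0$ then $f=1$, and if $e<0$ then $f=0$. Hence $e(f-y)\ge0$. By reflection, assume that $a\ge0$.

If $e\le0$, then $\sigma\ge4a^2$ and \eqref{eq:basic} applies. If $e>0$, then $z_f=0$. In this case $y=1$ gives $z_y=0$. For $y=0$ we have $z_y=a$ and
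\[
\sigma=(2a-e)^2+2e\ge(2a-e)^2+2ae=3a^2+(a-e)^2\ge z_y^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $v$ be $f_0$ rounded to the nearest multiple of $1/\lceil4/\beta\rceil$. Then $|v-f_0|\le\beta/8$, so $(v+h-y)^2\le(f_0+h-y)^2+\beta/2$. Apply Theorem~\ref{thm:alg} with $\tau=\beta/8$ and the probes $\varphi_h(x,u)=(u-h(x))/2$ for $h\in\HH$. Here $T=\tilde O(R)$. By Proposition~\ref{prop:cert}, the excess loss of $f$ over $f_0+h$ on any group is at most $4\tau+\beta/2=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cls}]
In both parts, $v=\bar f_0$, $V=\{0,1\}$, and we run Algorithm~1 with bias tolerance $\alpha/2$. Let $f=\clip(v+u)$ be its output. We will use the fact that
\begin{equation}\label{eq:sat}
a\ge0\text{ and }f=1\quad\Longrightarrow\quad\Gamma(a,f,y)=z_y-z_y^2/4\ge0.
\end{equation}

(a) Use the single probe $\varphi(u)=\sign(u)(2|u|-1)_+$ and $\tau=\beta/2$. Write $a=\varphi(u)$, and define a randomized score $F$ as follows.
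\begin{itemize}
\item If $v=0$ and $u\ge1/2$, then $F=1$ with probability $|a|$, and $F=1/2$ otherwise.
\item If $v=1$ and $u\le-1/2$, then $F=0$ with probability $|a|$, and $F=(1+\alpha)/2$ otherwise.
\item In all other cases, $F=f$.
\end{itemize}
The mean of $F$ is within $\alpha/2$ of $f$, so $F$ is $(\C,\alpha)$-multiaccurate.

The decision $\bar F$ differs from $v$ with probability $a_+$ if $v=0$, and with probability $a_-$ if $v=1$. We claim that the expected increase in classification error at $(x,y)$ is at most $2\Gamma(a,f,y)$. This is clear if $a=0$, so by reflection assume that $a>0$. If $v=1$, the increase is $0$ and \eqref{eq:sat} applies. If $v=0$, then $f=(1+a)/2$, and by \eqref{eq:basic} the increase is
\[
a(1-2y)=2a(f-y)-a^2\le2\Gamma(a,f,y).
\]
So the harm on each group is at most $2\tau=\beta$.

(b) Let $\rho=1/\lceil4/\alpha\rceil$, and shrink the shift to $u'=\sign(u)\,\rho\,(\lfloor|u|/\rho\rfloor-1)_+$. Then $|u-u'|\le2\rho\le\alpha/2$, and $|u|\ge|u'|+\rho$ whenever $u'\ne0$. Use $\tau=\rho\beta/4$ and the probes
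\[
\varphi_j^\pm(u)=\pm\rho\cdot\one[\pm u'\ge j\rho],\qquad j=1,\dots,1/\rho.
\]
Output $f'=\clip(v+u')$, which is $(\C,\alpha)$-multiaccurate. For any $\theta\in(0,1)$,
\[
\tfrac12\big(\ell_\theta(f',y)-\ell_\theta(v,y)\big)=(1-v)\one[u'>\theta](\theta-y)+v\,\one[-u'\ge1-\theta](y-\theta).
\]
Choose $j$ with $\varphi_j^+=\rho\one[u'>\theta]$. We claim that the first term is at most $\Gamma(\varphi_j^+,f,y)/\rho$. Both sides vanish if $u'\le\theta$. If $u'>\theta$ and $v=1$, use \eqref{eq:sat}. If $u'>\theta$ and $v=0$, then $f=u\ge\theta+\rho$, and
\[
\Gamma(\rho,f,y)\ge\rho(f-y)-\rho^2/2\ge\rho(\theta-y).
\]
By the reflected argument, the second term is at most $\Gamma(\varphi_{j'}^-,f,y)/\rho$, where $\varphi_{j'}^-=-\rho\one[-u'\ge1-\theta]$. So the harm on each group is at most $4\tau/\rho=\beta$.

In both parts, the sample bounds follow by substituting $\tau$ into Theorem~\ref{thm:alg}.
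\end{proof}

\section{Analysis of Algorithm 1}

We prove Theorem~\ref{thm:alg}. We first define the good events, and then argue deterministically.

\subsection{Sample complexity}

\begin{lemma}\label{lem:unif}
Let $\mathcal F$ be a class of $[0,1]$-valued functions with at most $G$ restrictions to any $2m$ points, and let $S\sim\D^m$. Fix $-1/4\le b<b'\le1/4$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $F\in\mathcal F$.
\begin{enumerate}
\item[(i)] $|\E_SF-\E_\D F|\le\sqrt{2\log(2G/\delta)/m}$.
\item[(ii)] Both $\E_\D\psi_b(F)-\E_S\psi_{b'}(F)$ and $\E_S\psi_b(F)-\E_\D\psi_{b'}(F)$ are at most $\dfrac{2\log(2G/\delta)}{(b'-b)m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (ii), let $\kappa=(b'-b)/2$ and $\psi=\psi_{(b+b')/2}$. Let $Z$ be the supremum over $F$ of either difference. Write $F_i$ and $F_i'$ for the values of $F$ on two independent samples, and let $\sigma_i$ be independent random signs. By Jensen's inequality and a random swap of each pair,
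\[
\E\,e^{\kappa mZ}\le\E\sup_F\exp\Big(\kappa\sum_i\sigma_i\big(\psi(F_i')-\psi(F_i)\big)-\kappa^2\sum_i(F_i^2+F_i'^2)\Big).
\]
Condition on the samples, and bound the supremum by a sum of at most $G$ terms. Since $0\le\psi(s)\le5s/4$, we have $(\psi(F_i')-\psi(F_i))^2\le2(F_i^2+F_i'^2)$. As $\E e^{r\sigma_i}\le e^{r^2/2}$, each term has expectation at most $1$. Markov's inequality gives $\Pr[Z>t]\le Ge^{-\kappa mt}$, and (ii) follows.

For (i), let $Z$ be the supremum of either signed deviation. The same argument without the quadratic terms gives $\E e^{tmZ}\le Ge^{t^2m/2}$, and so $\Pr[Z>t]\le Ge^{-mt^2/2}$.
\end{proof}

An update is specified by a group together with a sign or a probe. Let $\mathcal U$ be the class of shifts produced by all sequences of at most $T$ updates. This class does not depend on the data or on the black box. Given the signs and probes, the value $u(x)$ depends on the chosen groups only through their values at $x$.

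Fix a black box $v$. As $g\in\C$, $\varphi\in\Phi$ and $u\in\mathcal U$ vary, put $a(x)=g(x)\varphi(x,u(x))$ and $f=\clip(v+u)$, and consider the classes
\[
\mathcal Z=\{z(a,y)\},\qquad\mathcal Z_v=\{z(a,f)\},\qquad\mathcal F_v=\{gf\}.
\]
The class $\mathcal Z$ does not depend on $v$. By the Sauer--Shelah lemma, for $m\ge d$, each of the three classes has at most
\[
G=\big((|\Phi|+2)(2em/d)^d\big)^{T+2}
\]
restrictions to $2m$ points.

Call a sample $S$ \emph{accurate} for a class if the deviation in (i) is at most $\alpha/8$. Call it \emph{sharp} for a class if both differences in (ii) are at most $\tau/8$, for all $b<b'$ in $\{j/32:-8\le j\le8\}$. We use three events.
\begin{itemize}
\item $\mathcal E_A$: the audit set is accurate for $\{gy:g\in\C\}$ and sharp for $\mathcal Z$.
\item $\mathcal E_B$: the batch, with its hidden labels, has the same two properties.
\item $\mathcal E_v$: the batch is accurate for $\mathcal F_v$ and sharp for $\mathcal Z_v$.
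\end{itemize}
We apply Lemma~\ref{lem:unif} a constant number of times. Up to constant factors, sharpness needs $m\ge\log(2G/\delta)/\tau$, and accuracy for $\mathcal F_v$ needs $m\ge\log(2G/\delta)/\alpha^2$. Accuracy for $\{gy\}$ needs only $m\ge(d\log(2em/d)+\log(2/\delta))/\alpha^2$. Since $\alpha^{-2},\tau^{-1}\le T$, the assumed bounds on $n$ and $N$ imply these conditions when $K$ is large. Thus $\Pr[\mathcal E_A]\ge1-\delta$, and $\Pr[\mathcal E_B\cap\mathcal E_v]\ge1-\delta$ for every fixed $v$.

\subsection{Convergence analysis}

\begin{lemma}\label{lem:conv}
On $\mathcal E_A\cap\mathcal E_B$, for all black-box values on the batch, Algorithm~1 returns after fewer than $T$ updates.
\end{lemma}

\begin{proof}
Let $(x_i,y_i)$ be the points of the batch, and $v_i$ their black-box values. The potential
\[
\Psi_t=\frac1N\sum_i\log w_t^{x_i}(v_i,y_i)
\]
starts at $-\log(2|V|)$ and is never positive. Let $\xi=a_t(f_t-y)\in[-1,1]$. Since $\log(1+r)\ge r-r^2$ for $r\ge-1/2$,
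\[
\Psi_{t+1}-\Psi_t=\E_B\log(1+\eta_t\xi)\ge\eta_t\,\E_B[\xi-\eta_t\xi^2].
\]
Suppose that a bias audit failed. Since $|\E_A[gy]-\E_B[gy]|\le\alpha/4$, we have $\E_B\xi>\alpha/4$. The potential therefore grows by more than $\alpha^2/64$.

Suppose instead that a harm audit failed. By sharpness of $A$, and then of $B$,
\[
\E_A\psi_{-1/8}(z_y)\le\E_\D\psi_{-3/32}(z_y)+\tau/8\le\E_B\psi_{-1/16}(z_y)+\tau/4.
\]
Combining this with \eqref{eq:basic} and the failed audit gives
\[
\E_B[\xi-\xi^2/16]\ge\E_B\big[\psi_{-1/16}(z_y)-\psi_{1/8}(z_f)\big]>\tau/4.
\]
So the potential grows by more than $\tau/64$. After $T$ updates it would be positive, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume $\mathcal E_A\cap\mathcal E_B$. By Lemma~\ref{lem:conv}, the algorithm returns a shift $u\in\mathcal U$ that passes every audit. Fix $g$ and $\varphi$, and let $a=g\varphi$. Since $g$ is Boolean, $\Gamma(a,f,y)=g\,\Gamma(\varphi,f,y)$.

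On the batch, $|\E_B[g(f-y)]|\le\alpha/2+\alpha/4$. Sharpness of $B$, and then of $A$, gives
\[
\E_B\psi_{-1/4}(z_y)\le\E_\D\psi_{-3/16}(z_y)+\tau/8\le\E_A\psi_{-1/8}(z_y)+\tau/4.
\]
Since $\psi_{1/4}\ge\psi_{1/8}$, we get $\E_B\Gamma(a,f,y)\le\tau/2+\tau/4$. Neither event refers to the black box, so this proves the batch clause.

Now assume $\mathcal E_v$ as well. Accuracy gives $|\E_\D[g(f-y)]|\le\alpha/2+\alpha/8+\alpha/8$. Sharpness gives
\[
\E_\D\psi_{-1/4}(z_y)\le\E_A\psi_{-1/8}(z_y)+\tau/8,\qquad\E_\D\psi_{1/4}(z_f)\ge\E_B\psi_{1/8}(z_f)-\tau/8.
\]
Hence $\E_\D\Gamma(a,f,y)\le\tau/2+\tau/4$, which proves the population clause.
\end{proof}

\section{Lower bounds}

We prove Theorem~\ref{thm:lower} with one construction for each term. For given $\alpha$ and $\beta$, use the construction with the larger bound. Set
\[
\lambda=0.51,\qquad c_0=10^{-4},\qquad c_1=10^{-14},\qquad m=\lfloor c_1/\beta\rfloor,
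\]
and fix an $(\alpha,\beta,\delta)$-public post-processor with $\alpha,\beta,\delta\le c_1$.

\paragraph{Worlds.}
On one probability space, we define $A$, $f_0$ and several random distributions, which we call \emph{worlds}. All worlds have the same fixed distribution of $x$. A world $\D'$ is \emph{valid} if, conditionally on $\D'$, the set $A$ is an i.i.d.\ sample from $\D'$. In that case, the conditional law of $f_0$ given $(\D',A)$ defines a provider for $\D'$. So a single run of the post-processor on $(A,f_0)$ succeeds in each valid world with probability at least $1-\delta$. Below, $\E$ averages over the whole construction, the output $f$, its coins, and a fresh $x$.

\paragraph{The cost of a change.}
In both constructions, $f_0$ takes values in $\{0,\lambda\}$. Let $\flip=\one[\bar f\ne\bar f_0]$. Let $\Delta(x)\in[0,1]$ be the expected excess loss of the value $f(x)$ over $f_0(x)$ when $\Pr[y=1\mid x]=f_0(x)$. For squared error $\Delta=(f-f_0)^2$, and for classification error $\Delta=|2f_0-1|\cdot\flip$. In both cases,
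\begin{equation}\label{eq:flip}
\Delta\ge c_0\cdot\flip.
\end{equation}
Under an arbitrary label distribution at $x$, the excess loss is at least $-2|f-f_0|$ or $-\flip$, respectively. In both cases it is at least $-8\sqrt\Delta$.

\subsection{The term $d/(\alpha^2\beta)$}

\paragraph{Construction.}
Let $k=\lfloor(100\alpha)^{-2}\rfloor$. An input is $x=(j,b,\zeta)\in[m]\times[d]\times\mathbb R^k$. The row $j$ and the block $b$ are uniform, $\zeta$ is a standard Gaussian, and the three are independent. The class $\C$ contains the whole space, the $m$ rows, and the sets $\{x:s_b\zeta_{i_b}>0\}$ for all choices of $(i_b,s_b)\in[k]\times\{\pm1\}$, $b\in[d]$. Thus $|\C|\le1+m+(2k)^d$.

Draw independent standard Gaussian vectors $\omega_{jb},\nu_b\in\mathbb R^k$. In the \emph{base world},
\[
\Pr[y=1\mid x]=\lambda\one[\langle\omega_{jb},\zeta\rangle>0].
\]
Draw $A$ from the base world. Let $P_{jb}$ be the orthogonal projection onto the span of the vectors $\zeta$ of the audit points in row $j$ and block $b$. Define
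\[
\omega'_{jb}=P_{jb}\,\omega_{jb}+(I-P_{jb})\,\nu_b,\qquad f_0(x)=\lambda\one[\langle\omega'_{jb},\zeta\rangle>0].
\]
For $J\in[m]$, \emph{world $J$} is the base world with $\omega_{Jb}$ replaced by $\omega'_{Jb}$ for every $b$.

World $J$ is valid. To see this, condition on $A$ and on all the vectors $P_{jb}\omega_{jb}$. The labels depend on $\omega$ only through these vectors. So the components $(I-P_{jb})\omega_{jb}$ are still independent standard Gaussians on their subspaces. Replacing those of row $J$ by $(I-P_{Jb})\nu_b$ leaves their joint law unchanged.

\paragraph{Few decisions change.}
In world $J$, the predictor $f_0$ gives the true label probabilities on row $J$. By \eqref{eq:flip}, success in that world forces the probability of a flip within row $J$ to be at most $m\beta/c_0$. Averaging over $J$,
\begin{equation}\label{eq:few}
\E[\flip]\le\delta+c_1/c_0.
\end{equation}

\paragraph{The bias must be removed.}
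Let $S(x)=k^{-1/2}\sum_{i=1}^k\sign(\nu_{b,i}\zeta_i)$. Given $\nu$, its second moment over $x$ is $1$. Each sign in the sum is almost everywhere a difference of two groups. In the base world, $\E[y]=\lambda/2$. Also $\E[Sy]=0$, because $\nu$ is symmetric and independent of $\omega$. Multiaccuracy in the base world therefore gives
\begin{equation}\label{eq:ma}
\E[f]\le\lambda/2+\alpha+\delta,\qquad\E[Sf]\le2\alpha\sqrt k+\delta\le0.021.
\end{equation}
Here we used that, even on a failed run, the average of $S(f-y)$ is at most $1$.

\paragraph{The black box is biased.}
Let $f^\circ=\one[\langle\nu_b,\zeta\rangle>0]$. Two centered jointly Gaussian variables with correlation $\varrho$ have different signs with probability $\arccos(\varrho)/\pi$. Hence
\[
\E[Sf^\circ]=\frac1{\pi\sqrt k}\,\E\sum_i\arcsin\frac{|\nu_{b,i}|}{\|\nu_b\|_2}\ge\frac1{\pi\sqrt k}\cdot\frac{\E\|\nu_b\|_1}{\E\|\nu_b\|_2}\ge\frac{\sqrt{2/\pi}}\pi>\frac14,
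\]
where we used the independence of the length and the direction of $\nu_b$.

Now condition only on $x$ and on the inputs of $A$. Then $\langle\omega'_{jb},\zeta\rangle$ and $\langle\nu_b,\zeta\rangle$ are centered and jointly Gaussian. Their correlation is $1-s$, where $s=\|P_{jb}\zeta\|^2/\|\zeta\|^2$. We have $\arccos(1-s)/\pi\le\sqrt s$, and
\[
\E[s]=\E[\operatorname{rank}P_{jb}]/k\le q,\qquad\text{where }q=\frac n{mdk}.
\]
So $\Pr[\bar f_0\ne f^\circ]\le\sqrt q$. By Cauchy--Schwarz, $\E[S\bar f_0]\ge1/4-q^{1/4}$.

\paragraph{Conclusion.}
Let $r=f-\bar f_0/2$. Then $|r|\le1$ and $r_-\le\flip/2$. Since $\E[\bar f_0]=1/2$, the bounds \eqref{eq:few} and \eqref{eq:ma} give
\[
\E[r^2]\le\E|r|\le\E[r]+\E[\flip]\le0.005+\alpha+2\delta+c_1/c_0\le0.08^2.
\]
Therefore
\[
0.021\ge\E[Sf]=\tfrac12\E[S\bar f_0]+\E[Sr]\ge0.125-\tfrac12q^{1/4}-0.08.
\]
So $q^{1/4}\ge0.04$, and $n=\Omega(mdk)=\Omega(d/(\alpha^2\beta))$. \qed

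\subsection{The term $d/\beta^2$}

\paragraph{Construction.}
An input $x=(j,b,i)$ is uniform in $[m]\times[d]\times[m]$. It lies in row $j$ and in column $(b,i)$. The class $\C$ contains the whole space, the rows, and every union of columns that uses at most one column for each $b$. Thus $|\C|\le1+m+(m+1)^d$.

Draw independent uniform bits $\omega_x$ and $\nu_{bi}$. In the base world, $\Pr[y=1\mid x]=\lambda\omega_x$. Draw $A$ from the base world, and let
\[
f_0(x)=\lambda\max(\omega_x,\nu_{bi}).
\]
World $J$ replaces $\omega_x$ by $\nu_{bi}$ at every point $x=(J,b,i)$ that does not occur in $A$. It is valid, because it replaces unobserved independent uniform bits by other such bits.

\paragraph{Half of the columns must be left alone.}
Let $L=\{x:\nu_{bi}=0\}$. In the base world, $f_0$ gives the true label probabilities on $L$. Also, $L$ is a disjoint union of $m$ groups, one for each $i$. Hence
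\begin{equation}\label{eq:L}
\E[\one_L\Delta]\le m\beta+\delta\le2c_1.
\end{equation}

\paragraph{The other half must change.}
We have $f\ge(\bar f_0-\flip)/2$ and $\E[\bar f_0]=3/4$. Multiaccuracy in the base world gives $\E[f]\le\lambda/2+\alpha+\delta$. So $\E[\flip]\ge0.23$. By \eqref{eq:flip} and \eqref{eq:L},
\[
\E[(1-\one_L)\Delta]\ge0.23c_0-2c_1\ge0.2c_0.
\]

\paragraph{Conclusion.}
For $x$ in row $j$, let $\Delta^*(x)$ be the excess loss at $x$ in world $j$. The harm to row $J$ in world $J$ is at most $\beta$ on success, and is always at most $1/m$. Summing over $J$ gives $\E[\Delta^*]\le m\beta+\delta\le2c_1$.

On $L$, we have $\Delta^*\ge-8\sqrt\Delta$. Outside $L$, we have $\Delta^*=\Delta$ at points that do not occur in $A$, and $\Delta^*\ge\Delta-2$ at points that do. By \eqref{eq:L} and Jensen's inequality,
\[
2c_1\ge0.2c_0-\frac{2n}{m^2d}-8\sqrt{2c_1}.
\]
So $n\ge9\cdot10^{-6}\,m^2d=\Omega(d/\beta^2)$. This completes the proof of Theorem~\ref{thm:lower}. \qed

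\subsection{Calibration}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Choose $0<v_0<v_1<1$ with $\chi(v_0)\ne\chi(v_1)$. Let $\mu=(v_0+v_1)/2$ and $G(s)=\chi(s)(s-\mu)$. Then $\kappa=|G(v_0)+G(v_1)|/2$ is positive. Since $G$ is bounded and uniformly continuous, we can fix $0<\eps<\kappa/3$ such that
\[
\|f-f_0\|_2\le2\sqrt\eps\quad\Longrightarrow\quad|\E_\D G(f)-\E_\D G(f_0)|\le\kappa/3.
\]
This $\eps$ depends only on $G$. Let $x$ be uniform on $[M]$, and consider two experiments.
\begin{enumerate}
\item The probabilities $p(x)=\Pr[y=1\mid x]$ are independent and uniform in $\{v_0,v_1\}$. The provider sets $f_0=p$, except on the inputs of $A$, where it uses fresh uniform values from $\{v_0,v_1\}$.
\item We have $\Pr[y=1\mid x]=\mu$ everywhere. The provider draws $f_0$ uniformly from $\{v_0,v_1\}^{[M]}$.
\end{enumerate}
Conditionally on the audit inputs being distinct, $(A,f_0)$ has the same law in both experiments. So the two laws are within total variation distance $n^2/M$.

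In the first experiment, $\|f_0-p\|_2^2\le n/M$. Success then implies $\|f-p\|_2^2\le\eps+n/M$, and hence $\|f-f_0\|_2\le2\sqrt\eps$ for large $M$. This last event depends only on the algorithm's input and coins. So it also has probability at least $2/3-n^2/M$ in the second experiment.

In the second experiment, $\E_\D[\chi(f)(f-y)]=\E_\D G(f)$, and $|\E_\D G(f_0)|$ tends to $\kappa$ in probability as $M\to\infty$. Thus $|\E_\D G(f)|\ge\kappa/3>\eps$ with probability at least $2/3-o(1)$. This contradicts the assumed success probability.

For the last assertion, repeat the argument with $G(s)=(s-\mu)^2$. In the second experiment, $\E_\D G(f)$ is then the excess squared error of $f$ over the best constant.
\end{proof}

\section{Post-processing with a secret audit set}

\begin{proof}[Proof of Proposition~\ref{prop:secret}]
For squared error, let $v=f_0$ and $\varphi(u)=u/2$. For classification error, take $v$ and $\varphi$ from the proof of Theorem~\ref{thm:cls}(a). Each group $g$ gives three tests $a(x,u)$: the tests $\pm g(x)$, with rate $\eta_a=\alpha/8$, and the test $g(x)\varphi(u)$, with rate $\eta_a=1/8$. Each test starts with weight $W_a=1$.

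Process the audit examples in order. Before the $t$th example, let $Q(x,u)=\sum_aW_a\eta_aa(x,u)$, which is continuous in $u$. If $Q(x,1)\le0$, set $u_t(x)=1$. Otherwise, if $Q(x,-1)\ge0$, set $u_t(x)=-1$. Otherwise, let $u_t(x)$ be the least root of $Q(x,\cdot)$ in $[-1,1]$. With $f_t=\clip(v+u_t)$, we have $Q(x,u_t(x))(f_t(x)-y)\le0$ for both labels $y$.

Put $\xi_t=a(x,u_t(x))(f_t(x)-y)$, and multiply $W_a$ by the value of $1+\eta_a\xi_t$ at the $t$th example. The total weight never grows, so $W_a\le3|\C|$ throughout.

Let $\mu_t=\E_\D[\eta_a\xi_t-2\eta_a^2\xi_t^2]$. For $r\ge-1/2$ we have $1/(1+r)\le1-r+2r^2$. Since $f_0$ is independent of $A$, it follows that $\exp(\sum_{s\le t}\mu_s)/W_a$ is a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$, every test has
\[
\sum_{t\le n}\mu_t\le L_0,\qquad\text{where }L_0=\log(9|\C|^2/\delta).
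\]
Take $n\ge32L_0(\alpha^{-2}+\beta^{-1})$, and average over a uniformly random round $t$. The first two tests bound the bias on $g$ by $\alpha/4+8L_0/(\alpha n)\le\alpha/2$. By \eqref{eq:basic}, $\Gamma\le\xi-\xi^2/4$, so the third test bounds the average certificate on $g$ by $8L_0/n\le\beta/4$.

Predict with a uniformly random round. For classification error, also apply the randomization from the proof of Theorem~\ref{thm:cls}(a). The pointwise bounds of Appendix~\ref{app:cert} give the claim.
\end{proof}

\end{document}
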